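\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\title{Optimal Rates for Random Projection Estimation\\ of Discrete-Choice Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chiong and Shum estimate multinomial choice models by projecting $d$ choices onto $k$ random directions and imposing cyclic monotonicity. They prove one-sided convergence to the identified set, without a rate. We determine the minimax rate. With $n$ markets, $b$ covariates, cycles of length at most $L$, a margin $\gamma$ in the inequalities and a design condition number $A$, their estimator has two-sided Hausdorff error of order $(AL/\gamma)\sqrt{(b+\log(en/L))/k}$ under sign projections, for every $d$. For large $d$, no data-independent linear compression does better, whatever estimator follows it. A convex refinement of their estimator lies \emph{exactly} inside the identified set once $k$ is of order $L^2(b+\log(en/L))/\gamma^2$. Below that order, if $n\ge 8b$, no estimator can be guaranteed even constant accuracy.
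\end{abstract}

\section{Introduction}

A researcher who compresses a large choice set must decide how many dimensions to keep. \citet{CS} propose to multiply the covariates and market shares of $d$ choices by a random $k\times d$ matrix, and then to minimize violations of the cyclic monotonicity inequalities. Their main theorem says that, for a fixed dataset, the minimizers approach the identified set as $k\to\infty$. It does not say how fast, or whether the whole set is recovered. Their extension to growing choice sets takes $d=O(k^2)$.

In this paper we find the required dimension up to absolute constants. Suppose that there are $n$ markets and $b$ covariates, that cycles of length at most $L$ are used, and that a failure probability $\delta$ is tolerated. The relevant measure of complexity is
\[
q\asymp b+\log(en/L)+\log(1/\delta).
\]
Let $\gamma$ be the relative margin by which the inequalities can be satisfied, and let $A$ be a condition number for the covariates. For projections with independent random signs, we prove the following.

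First, on every dataset, with or without a margin, the one-sided convergence takes place at rate $k^{-1/2}$. Second, when there is a margin, the unmodified estimator recovers the whole identified set, with Hausdorff error at most a constant times
\begin{equation}\label{rate}
\min\Big\{1,\ \frac{AL}{\gamma}\sqrt{\frac qk}\Big\}.
\end{equation}
Third, a subset of the minimizers, selected by convex programming, has one-sided error \emph{zero} once $k\gtrsim L^2q/\gamma^2$. This holds however small the identified set is, and whatever the value of $A$.

Finally, the rate (\ref{rate}) and the threshold $L^2q/\gamma^2$ are optimal in all their parameters simultaneously. The lower bounds cover every data-independent projection matrix and every estimator, and they use data generated by random utility models. The worst-case cost of using longer cycles is therefore known. For fixed $b$, $\gamma$ and $\delta$, cycles of length two and three require $k\asymp\log n$, whereas the full family of cycles requires $k\asymp n^2$.

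\subsection{Related Literature}

The closest antecedent is \citet{CS}, whose inequalities come from \citet{SSS}. \citet{CHT} give a general theory of rates for set estimators. Our Theorem \ref{any} is a result of that kind, and its growth condition comes from \citet{LS}. Its constant depends on the dataset in an unspecified way, which Theorems \ref{haus}--\ref{lower} remedy.

The effect of projection on distances and inner products is well understood. See \citet{LHC} for the matrices used here, \citet{Sarlos} and \citet{CNW} for matrix products, and \citet{LN} and \citet{Jain} for the optimal dimension in the Johnson--Lindenstrauss lemma. \citet{VPL} study projections of linear programs. The idea that a margin lets inequalities survive projection goes back to \citet{AV}, and restoring feasibility by moving toward a strictly feasible point is the device of \citet{Robinson}. For bounded $L$, our Theorem \ref{unif} follows from standard inner-product estimates and a union bound. For long cycles that route gives $\log n$ in place of $\log(en/L)$. To remove the loss we delete the markets of a cycle one at a time, as in \citet{Young}, and average over the order of deletion. The replacement of a maximum by an average is in the spirit of \citet{GRR} and \citet{FS}.

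Lower bounds for embeddings do not apply to estimation, since an estimator need not preserve distances. Nearer to our lower bound is that of \citet{PW} for sketched least squares. We use two familiar tools: rotation-invariant inputs to a linear sketch \citep{LNW}, and second moments of likelihood ratios of mixtures \citep{IS}. The new ingredient is a family of choice models, with hidden pairs of substitutes and markets arranged on polygons, that forces the factor $L/\gamma$.

Section 2 sets out the model. Section 3 defines the estimators and states the theorems. Section 4 gives examples, and Section 5 concludes. The theorems are proved in the appendices.

\section{Modeling Framework}

In market $i\in\{1,\dots,n\}$ we observe a $d\times b$ covariate matrix $X^{(i)}$, with $b\ge2$, and a share vector $p^{(i)}\in\R^d$. Agents choose the largest coordinate of $X^{(i)}\beta_0+\epsilon$. The law of $\epsilon$ is unrestricted, but it is the same in all markets. Shares are then subgradients of the convex surplus function $\mathcal G(u)=\E\max_j(u_j+\epsilon_j)$, and so are cyclically monotone. As in \citet{CS}, the data are fixed and only the projection is random.

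\subsection{Inequalities for Estimation}

Write $X^{ij}=X^{(i)}-X^{(j)}$ and $p^{ij}=p^{(i)}-p^{(j)}$. Fix $L\in\{2,\dots,n\}$, and let $\mathcal C_L$ be the set of directed cycles through at least two and at most $L$ distinct markets. We write $(i,j)\in C$ when $j$ follows $i$ in $C$. Cyclic monotonicity says that
\[
S_C(\beta)=\sum_{(i,j)\in C}(X^{ij}\beta)\cdot p^{(i)}
\]
is nonnegative at $\beta_0$. The criterion function and the identified set are
\[
Q(\beta)=\sum_{C\in\mathcal C_L}[-S_C(\beta)]_+^2,\qquad \Theta^*=\argmin_{\|\beta\|=1}Q(\beta).
\]
Thus our parameter space is the whole unit sphere. Chiong and Shum take $L=n$ in their theory and $L=3$ in their computations.

We measure the size of a cycle by
\[
U_C(\beta)^2=\sum_{(i,j)\in C}\|X^{ij}\beta\|^2,\qquad P_C^2=\sum_{(i,j)\in C}\|p^{ij}\|^2,\qquad
N_C(\beta)=\frac{U_C(\beta)^2+P_C^2}{2}.
\]
Note that $U_C(\beta)P_C\le N_C(\beta)$.

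\begin{assumption}[Margin $\gamma>0$]\label{margin}
The share vectors are not all equal, and some $\beta^\circ\in\R^b$ satisfies $S_C(\beta^\circ)\ge\gamma N_C(\beta^\circ)$ for all $C\in\mathcal C_L$.
\end{assumption}

\begin{assumption}[Condition number $A$]\label{design}
For this $\beta^\circ$ and all $i,j$, we have $\|X^{ij}\|_{\rm op}\|\beta^\circ\|\le A\|X^{ij}\beta^\circ\|$.
\end{assumption}

The vector $\beta^\circ$ is not normalized. A two-cycle with $p^{ij}\ne0$ shows that $\beta^\circ\neq0$, $\gamma\le1/2$ and $A\ge1$. If some $\beta$ satisfies all the inequalities strictly, then both assumptions hold for some $\gamma$ and $A$. Section \ref{ex} bounds $\gamma$ in terms of demand derivatives, independently of $d$, $n$, $b$ and $L$.

\section{Random Projection}

\begin{definition}[Sparse projection; \citealp{LHC}]
For $s\ge1$, the $k\times d$ matrix $R$ has independent entries. Each equals $\sqrt{s/k}$ or $-\sqrt{s/k}$ with probability $1/(2s)$ apiece, and is zero otherwise.
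\end{definition}

Let $\nu$ be the least number such that $\|x\|_\infty\le\nu\|x\|$ for every vector $x$ of the form $X^{ij}\beta$ or $p^{ij}$. Given $\delta\in(0,1)$, let $q$ be the least even integer with
\[
q\ge10+b+3\log(n/L)+\log(1/\delta),
\]
and put
\begin{equation}\label{alpha}
s_*=\min\{s,\ 1+qs\nu^2\},\qquad \alpha=3600\,L\sqrt{s_*q/k}.
\end{equation}
For sign projections ($s=1$) we have $s_*=1$. Sparser projections have $s_*\le2$ whenever $s\le1/(q\nu^2)$. We have not tried to optimize numerical constants.

\subsection{Random Projection Estimators}

A tilde marks a quantity computed from the compressed data $(RX^{(i)},Rp^{(i)})_{i\le n}$. The estimator of Chiong and Shum is
\[
\tilde\Theta_k=\argmin_{\|\beta\|=1}\tilde Q(\beta).
\]
We also consider the part of it that satisfies the compressed inequalities with nearly the largest possible margin.

\begin{definition}[Margin estimator]
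For $\tau>0$ let
\[
\tilde B(\tau)=\{\beta\in\R^b:\ \tilde S_C(\beta)\ge\tau\tilde N_C(\beta)\text{ for all }C\in\mathcal C_L\}.
\]
Let $\hat\tau$ be the largest $\tau\in\{2^{-1},2^{-2},\dots\}$ for which $\tilde B(\tau)$ has a nonzero element, and set $\hat\Theta_k=\{\beta/\|\beta\|:0\ne\beta\in\tilde B(\hat\tau)\}$. If there is no such $\tau$, set $\hat\Theta_k=\tilde\Theta_k$.
\end{definition}

The set $\hat\Theta_k$ is always a nonempty subset of $\tilde\Theta_k$, and it requires no knowledge of $\gamma$. Each $\tilde B(\tau)$ is described by $O(n^3L)$ convex quadratic constraints, so cycles need not be enumerated.\footnote{This is the usual shortest-path formulation. The edge cost $c_{ij}(\beta)=(RX^{ij}\beta)\cdot Rp^{(i)}-\frac\tau2(\|RX^{ij}\beta\|^2+\|Rp^{ij}\|^2)$ is concave, and $c_{ii}=0$. Closed walks decompose into cycles. Hence $\beta\in\tilde B(\tau)$ if and only if there are numbers $t^r_{hj}$, $r\le L$, with $t^1_{hj}\le c_{hj}(\beta)$, $t^{r+1}_{hj}\le t^r_{hi}+c_{ij}(\beta)$ and $t^L_{hh}\ge0$ for all $h,i,j$ and $r<L$.}

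\subsection{Convergence}\label{conv}

We begin with a counterpart of the Johnson--Lindenstrauss lemma for cycles. Proofs for this subsection are in Appendix \ref{appA}.

\begin{theorem}[Uniform approximation of the inequalities]\label{unif}
Take any dataset and suppose $\alpha\le1$. With probability at least $1-\delta$, for all $\beta\in\R^b$ and all $C\in\mathcal C_L$,
\begin{align}
|\tilde S_C(\beta)-S_C(\beta)|&\le\alpha\,U_C(\beta)P_C,\label{Sb}\\
|\tilde N_C(\beta)-N_C(\beta)|&\le\alpha\,N_C(\beta).\label{Nb}
\end{align}
\end{theorem}

The next result adds a rate to the convergence theorem of Chiong and Shum. It needs neither assumption, and it allows the inequalities to be mutually inconsistent.

\begin{theorem}[Rate for arbitrary data]\label{any}
For every dataset there is a finite $K$, depending only on $L$ and the inner products of the data columns, with the following property. If $\alpha\le1$, then with probability at least $1-\delta$,
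\[
\sup_{\beta\in\tilde\Theta_k}\dist(\beta,\Theta^*)\le K\alpha .
\]
\end{theorem}

With a margin, the convergence is two-sided and the constant is explicit. Let $d_H$ be the Hausdorff distance, that is, the larger of the two one-sided distances.

\begin{theorem}[Hausdorff rate]\label{haus}
Under Assumptions \ref{margin} and \ref{design}, for every $k$ and $d$, with probability at least $1-\delta$,
\[
d_H(\tilde\Theta_k,\Theta^*)\le 4A\alpha/\gamma .
\]
\end{theorem}

\begin{theorem}[Exact inclusion]\label{exact}
Suppose that Assumption \ref{margin} holds and that $\alpha\le\gamma/5$, which means $k\ge 18000^2s_*L^2q/\gamma^2$. Then $\hat\Theta_k\subseteq\Theta^*$ with probability at least $1-\delta$.
\end{theorem}

Appendix \ref{appC} treats $s=\sqrt d$ under a fourth-moment condition on the covariates, with no restriction on the growth of $d$.

\subsection{Optimality}\label{opt}

A \emph{procedure of dimension $k$} consists of a random $k\times d$ matrix $R$, with any law that does not depend on the data, and an estimator. The estimator may be any measurable, possibly randomized, function of $R$ and $(RX^{(i)},Rp^{(i)})_{i\le n}$. Both may depend on $\gamma$, $A$ and $\delta$. The definition includes Gaussian projections, hashing, and uniform sampling of choices.

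\begin{theorem}[Lower bounds]\label{lower}
There is an absolute constant $c>0$ with the following property. Let $b\ge2$, $2\le L\le n$, $0<\gamma\le1/60$, $A\ge2$, $0<\delta\le1/16$ and $k\ge1$. For all sufficiently large $d$, the following hold for every procedure of dimension $k$.
\begin{enumerate}
\item[(i)] If the procedure reports a nonempty set $\check\Theta$, then there is a dataset satisfying Assumptions \ref{margin} and \ref{design} on which
\[
\Pr\Big(d_H(\check\Theta,\Theta^*)>c\min\Big\{1,\frac{AL}{\gamma}\sqrt{\frac qk}\Big\}\Big)>\delta .
\]
\item[(ii)] Suppose $n\ge8b$ and $k\le cL^2q/\gamma^2$. If the procedure reports a unit vector $\check\beta$, then there is a dataset satisfying Assumption \ref{margin} on which
\[
\Pr\big(\dist(\check\beta,\Theta^*)>1/10\big)>\delta .
\]
\end{enumerate}
In both cases the dataset is generated exactly by a random utility model of Section 2.
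\end{theorem}

The proof is in Appendix \ref{appB}. By part (i) and Theorem \ref{haus}, the minimax rate is (\ref{rate}), and the estimator of Chiong and Shum with $s=1$ attains it. By part (ii) and Theorem \ref{exact}, the best attainable one-sided error falls from a constant to zero as $k$ changes by a constant factor.

\section{Examples}\label{ex}

\subsection{A Margin That Does Not Depend on the Choice Set}

Add an outside option with mean utility zero and share $p_0$. It does not enter $S_C$. Let $W$ be diagonal with positive entries $\mu_j$. Replacing the data by $(W^{1/2}X^{(i)},W^{-1/2}p^{(i)})$ changes neither $S_C$ nor $\Theta^*$. Theorems \ref{unif}--\ref{exact} apply to the rescaled data, because their proofs do not use that shares are probabilities.

\begin{proposition}\label{prim}
Suppose that the shares are not all equal and that $\mathcal G$ is twice continuously differentiable. Suppose that, on the convex hull of the vectors $X^{(i)}\beta_0$,
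\[
\partial p_j/\partial u_j\le\bar a\mu_j\quad\text{and}\quad-\partial p_0/\partial u_j\ge\underline a\mu_j>0\qquad(j=1,\dots,d).
\]
Then the rescaled data satisfy Assumption \ref{margin} with $\gamma=\underline a/(4\bar a)$, for every $L$.
\end{proposition}

\begin{proof}
The Hessian $H$ of $\mathcal G$ has nonpositive off-diagonal entries, and its $j$th row sums to $-\partial p_0/\partial u_j$. Hence
\[
x'Hx=\sum_j(-\partial p_0/\partial u_j)x_j^2+\sum_{j<l}|H_{jl}|(x_j-x_l)^2,
\]
and so $\underline aW\preceq H\preceq2\bar aW$. In rescaled coordinates the Hessian lies between $\underline aI$ and $2\bar aI$. The upper bound gives $P_C\le2\bar aU_C(\beta_0)$. Summing the strong convexity inequality around $C$ gives $S_C(\beta_0)\ge\frac12\underline aU_C(\beta_0)^2$. Take $\beta^\circ=2\bar a\beta_0$.
\end{proof}

For instance, consider a mixed logit model, with $p_j=\E\pi_j$ and $\pi_j=e^{u_j+\xi_j}/(1+\sum_le^{u_l+\xi_l})$. The $\xi_j$ may be arbitrarily correlated. Suppose $\sum_je^{\xi_j}\le B$ almost surely and $|u_j|\le\bar u$ in all markets. Then $\partial p_j/\partial u_j\le p_j$ and $-\partial p_0/\partial u_j=\E\pi_j\pi_0\ge p_j/(1+Be^{\bar u})$. Also $p_j$ varies by a factor of at most $e^{4\bar u}$. Taking $\mu_j=p_j^{(1)}$ gives $\gamma=e^{-8\bar u}/(4+4Be^{\bar u})$. With $s=1$ and $L=3$, a dimension of order $b+\log(n/\delta)$ therefore yields a point of $\Theta^*$, however numerous the products and however unequal their shares.

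\subsection{Why Long Cycles Are Costly}

Let the shares of $L\ge3$ markets form a regular polygon. Let the utilities form the same polygon, rotated through an angle $\omega$. The two-cycle inequalities hold for $|\omega|\le\pi/2$. The two cycles around the polygon require $|\omega|\le\pi/L$. Long cycles can thus detect a rotation of order $1/L$, and the compressed data must resolve angles that small. Appendix \ref{appB} turns this observation into the lower bound.

\section{Conclusion}

We have determined the minimax Hausdorff rate of random projection estimation, and the dimension at which it delivers a point of the identified set exactly. The results concern compression error, with shares treated as known. The lower bounds are worst-case statements for large $d$ and for a single matrix chosen without seeing the data. That last restriction matters: projecting orthogonally on the span of the share differences preserves every $S_C$ with $k\le n-1$, but it requires access to all markets before any of them is compressed.

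\appendix

\section{Proofs of Theorems in Section \ref{conv}}\label{appA}

Write $\Delta=R'R-I$, and $\|Y\|_q=(\E|Y|^q)^{1/q}$ for a random variable $Y$. We need three lemmas. The first is a moment bound of Bernstein type.

\begin{lemma}\label{mom}
Let $k\ge s_*q$, and let $x,y$ be unit vectors with $\|x\|_\infty,\|y\|_\infty\le\nu$. Then $\|x'\Delta y\|_q\le\alpha_0:=12\sqrt{s_*q/k}$.
\end{lemma}

\begin{proof}
Let $r$ be a row of $\sqrt kR$, and put $V=\sum_jr_j^2x_j^2$. Let $1\le m\le q$. Since $V\le s$ and $\E V=1$, we have $\E V^m\le s^{m-1}$. Also
\[
\E V^m=\sum_{j_1,\dots,j_m}x_{j_1}^2\cdots x_{j_m}^2\,s^{\,m-|\{j_1,\dots,j_m\}|}\le\prod_{i=1}^{m-1}(1+is\nu^2),
\]
as one sees by summing over $j_m,j_{m-1},\dots$ in turn. Thus $\E V^m\le s_*^{m-1}$. Khintchine's inequality, applied conditionally on the support of $r$, gives $\E(r\cdot x)^{2m}\le(2m-1)!!\,s_*^{m-1}$. The same holds for $y$. By Cauchy--Schwarz, $Y=(r\cdot x)(r\cdot y)$ satisfies $\E|Y|^m\le2^mm!\,s_*^{m-1}$.

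Let $T$ be the sum of $k$ independent copies of $Y$, each multiplied by an independent random sign. Put $\lambda=\frac14\sqrt{q/(ks_*)}$, so that $2\lambda s_*\le1/2$. Odd moments of the summands vanish, so
\[
\frac{\lambda^q\E T^q}{q!}\le\Big(1+\sum_{m=2,4,\dots,q}\frac{\lambda^m\E Y^m}{m!}\Big)^k
\le\exp\Big(\frac k{s_*}\cdot\frac43(2\lambda s_*)^2\Big)=e^{q/3}.
\]
Hence $\|T\|_q\le qe^{1/3}/\lambda\le6\sqrt{ks_*q}$. By symmetrization, $\|x'\Delta y\|_q\le2\|T\|_q/k$.
\end{proof}

The second lemma is deterministic. It controls the error on every cycle by an average over triples of markets.

\begin{lemma}\label{cyc}
Let $u_i,p_i\in\R^d$ for $i\le n$, and let numbers $Z(a,v,c)\ge0$ satisfy
\[
|(u_v-u_c)'\Delta(p_v-p_a)|\le Z(a,v,c)\,\|u_v-u_c\|\,\|p_v-p_a\|
\]
for all $a,v,c$. For $q\ge10$ define
\[
\bar Z^q=n^{-3}\sum_{a,v,c}Z(a,v,c)^q+n^{-2}\sum_{a,v}Z(a,v,a)^q .
\]
Let $C$ be a cycle of length $m$, and put $U^2=\sum_{(i,j)\in C}\|u_i-u_j\|^2$ and $P^2=\sum_{(i,j)\in C}\|p_i-p_j\|^2$. Then
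\[
\Big|\sum_{(i,j)\in C}(u_i-u_j)'\Delta p_i\Big|\le4m(n/m)^{3/q}\bar Z\,UP .
\]
\end{lemma}

\begin{proof}
Label the markets of $C$ consecutively by $\mathbb Z/m\mathbb Z$, and call the sum $D$. Deleting a market $v$ with predecessor $a$ and successor $c$ reduces the sum by $(u_v-u_c)'\Delta(p_v-p_a)$. This is also true when $a=c$. When one market remains, the sum is zero.

Delete the markets in uniformly random order. For $i,j\ge1$ with $r=i+j\le m$, the probability that $v$ is deleted with neighbors $v-i$ and $v+j$ is
\[
\omega_r=\frac2{(r+1)r(r-1)}\quad(r<m),\qquad\omega_m=\frac1{m(m-1)}.
\]
Indeed, for $r<m$, the two endpoints must come last among the $r+1$ markets from $v-i$ to $v+j$, and $v$ must come just before them. For $r=m$, the common neighbor must be last and $v$ next to last. Taking expectations and applying Cauchy--Schwarz gives $D^2\le D_1D_2$, where
\[
D_1=\sum_{v,i,j}\omega_{i+j}\|p_v-p_{v-i}\|^2,\qquad
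D_2=\sum_{v,i,j}\omega_{i+j}Z(v-i,v,v+j)^2\|u_v-u_{v+j}\|^2 .
\]

The squared increment over an arc of $i$ edges is at most $i$ times the sum of the squared increments over those edges. Hence $\sum_v\|p_v-p_{v-i}\|^2\le i^2P^2$, and
\[
D_1\le P^2\sum_{r=2}^m\omega_r(r-1)r^2\le3mP^2 .
\]
In the same way $D_2\le U^2\max_f\Gamma_f$, where $f$ ranges over the edges of $C$ and
\[
\Gamma_f=\sum j\,\omega_{i+j}Z(v-i,v,v+j)^2 .
\]
This sum is over the $(v,i,j)$ for which the arc from $v$ to $v+j$ contains $f$. There are $\binom r2\ge r^2/4$ terms with $i+j=r$, and distinct terms involve distinct ordered triples of markets. Let $z_r$ be the sum of $Z^q$ over the terms with $i+j=r$. Then $\sum_{r<m}z_r\le n^3\bar Z^q$ and $z_m\le n^2\bar Z^q$.

For $r<m$ we have $j\omega_r\le1/\binom r2$. By Jensen's and H\"older's inequalities, these terms contribute at most
\[
\sum_{r<m}\Big(\frac{4z_r}{r^2}\Big)^{2/q}
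\le(4n^3\bar Z^q)^{2/q}\Big(\sum_{r\le m}r^{-4/(q-2)}\Big)^{1-2/q}
\le2\cdot4^{2/q}m(n/m)^{6/q}\bar Z^2 .
\]
The last step uses $4/(q-2)\le1/2$. For $r=m$ we have $j\omega_m\le(m/2)/\binom m2$, so those terms contribute at most $(m/2)(4n^2/m^2)^{2/q}\bar Z^2$. Since $2.5\cdot4^{1/5}<4$, we obtain $\Gamma_f\le4m(n/m)^{6/q}\bar Z^2$. Therefore $D^2\le12m^2(n/m)^{6/q}\bar Z^2U^2P^2$.
\end{proof}

\begin{lemma}[Quadratic error bound; see \citealp{LS}]\label{eb}
Let $f$ be a quadratic polynomial that is nonnegative on a compact polytope $\mathcal P$, and suppose that $\mathcal Z=\{x\in\mathcal P:f(x)=0\}$ is nonempty. Then there is $\kappa>0$ such that $f(x)\ge\kappa\dist(x,\mathcal Z)^2$ on $\mathcal P$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{unif}]
We have $\alpha=300L\alpha_0$, and $\alpha\le1$ implies $k\ge s_*q$. Let $Z(a,v,c)$ be the supremum of $|x'\Delta y|$ over unit vectors $x$ in the column space of $X^{vc}$ and $y$ in the span of $p^{va}$. Set it to zero if either space is trivial. The unit sphere of that column space has a $1/2$-net of at most $5^b$ points, and the supremum is at most twice the maximum over the net. Lemma \ref{mom} gives $\|Z(a,v,c)\|_q\le2\cdot5^{b/q}\alpha_0\le10\alpha_0$. By Markov's inequality, $\bar Z\le10e\alpha_0$ except with probability $2e^{-q}$.

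On this event, apply Lemma \ref{cyc} with $u_i=X^{(i)}\beta$ and $p_i=p^{(i)}$. The numbers $Z$ do not depend on $\beta$, and the sum in the lemma is $\tilde S_C(\beta)-S_C(\beta)$. For $m\le L$ we have $m(n/m)^{3/q}\le L(n/L)^{3/q}\le eL$. Since $40e^2<300$, this proves (\ref{Sb}).

Next let $Y_{ij}$ be the supremum of $|x'\Delta x|$ over unit vectors in the column space of $X^{ij}$ or in the span of $p^{ij}$. A $1/4$-net gives $\|Y_{ij}\|_q\le2(9^b+1)^{1/q}\alpha_0\le20\alpha_0$. Except with probability $e^{-q}$,
\[
\max_{i,j}Y_{ij}\le20e\,n^{2/q}\alpha_0\le20e^2L\alpha_0\le\alpha .
\]
Summing over edges gives (\ref{Nb}). Finally, $3e^{-q}\le\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{any}]
Let $Q^*$ be the minimum of $Q$ on the sphere, and put $f(\beta)=Q(\beta)-Q^*\|\beta\|^2$. By homogeneity $f\ge0$, and its zero set is $\mathcal Z=\{t\beta:t\ge0,\ \beta\in\Theta^*\}$. The sign patterns of the linear forms $S_C$ divide $[-1,1]^b$ into finitely many closed polytopes. Each contains the origin, and $f$ is quadratic on each. A unit vector satisfies $\dist(\beta,\Theta^*)\le2\dist(\beta,\mathcal Z)$. Lemma \ref{eb} therefore gives $\kappa>0$ such that
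\[
Q(\beta)-Q^*\ge\kappa\dist(\beta,\Theta^*)^2\qquad(\|\beta\|=1).
\]

On the event (\ref{Sb}), the coefficient vectors of $\tilde S_C$ and $S_C$ differ by at most $K_1\alpha$, where $K_1=\max_C\max_{\|\beta\|=1}U_C(\beta)P_C$. The gradient in $\beta$ of $[g\cdot\beta]_+^2$ is $2[g\cdot\beta]_+g$, which is Lipschitz in $g$ on bounded sets. Since $\alpha\le1$, the function $Q-\tilde Q$ is $K_2\alpha$-Lipschitz on the unit ball, for a constant $K_2$. Take $\beta\in\tilde\Theta_k$ and a nearest point $\beta^*\in\Theta^*$. As $\tilde Q(\beta)\le\tilde Q(\beta^*)$,
\[
\kappa\|\beta-\beta^*\|^2\le(Q-\tilde Q)(\beta)-(Q-\tilde Q)(\beta^*)\le K_2\alpha\|\beta-\beta^*\| .
\]
Take $K=K_2/\kappa$. These constants are determined by $S_C$, $U_C$ and $P_C$, and hence by $L$ and the inner products of the data columns.
\end{proof}

\begin{proof}[Proof of Theorem \ref{haus}]
Put $t=2A\alpha/\gamma$. Since $d_H\le2$, we may assume $t<1$, and then $\alpha<\gamma/2$. Let $\bar\beta=\beta^\circ/\|\beta^\circ\|$ and $M_C=U_C(\bar\beta)P_C$. Assumption \ref{margin} gives $S_C(\bar\beta)\ge\gamma M_C$. On the event (\ref{Sb}) it follows that $\tilde S_C(\bar\beta)\ge\gamma M_C/2$. Both criteria therefore have minimum zero, and both sets of minimizers consist of the unit vectors satisfying the respective inequalities.

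By Assumption \ref{design} and (\ref{Sb}), $|\tilde S_C(\beta)-S_C(\beta)|\le A\alpha M_C$ for every unit vector $\beta$. So if $\beta\in\Theta^*$, then
\[
\tilde S_C(\beta+t\bar\beta)\ge(-A\alpha+t\gamma/2)M_C=0\qquad\text{for all }C\in\mathcal C_L.
\]
The vector $\beta+t\bar\beta$ is nonzero. Its normalization lies in $\tilde\Theta_k$ and is within $2t$ of $\beta$. The same argument applies with $S$ and $\tilde S$ exchanged.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exact}]
Work on the event of Theorem \ref{unif}. Since $\alpha\le\gamma/5\le1/10$, we have $|\tilde S_C-S_C|\le0.2\gamma N_C$ and $0.9N_C\le\tilde N_C\le1.1N_C$ at every $\beta$. Hence
\[
\tilde S_C(\beta^\circ)\ge0.8\gamma N_C(\beta^\circ)\ge(\gamma/2)\tilde N_C(\beta^\circ).
\]
So $\hat\tau$ exists and is at least $\gamma/4$. Every $\beta\in\tilde B(\hat\tau)$ then satisfies
\[
S_C(\beta)\ge(0.9/4-0.2)\gamma N_C(\beta)\ge0\qquad\text{for all }C\in\mathcal C_L.\qedhere
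\]
\end{proof}

\section{Proof of the Theorem in Section \ref{opt}}\label{appB}

We construct a random dataset and verify the assumptions. We then reduce the compressed data to a Gaussian experiment and solve a testing problem there. Put $\rho=1/(2\gamma)\ge30$ and $\mathcal H=\{\pm(b-1)^{-1/2}\}^{b-1}$, and write $\beta=(\beta_1,\beta_{-1})$.

\subsection{The Datasets}

There are $M$ groups of $\ell$ markets, which we call \emph{loops}. Loop $h$ has a parameter $w_h\in\R^b$. At most one $w_h$ is nonzero, and that one equals $w(v)$ for some $v\in\mathcal H$. The two parts of the theorem use the following values, with $r\in(0,1/2]$ chosen later.
\[
\begin{array}{c|ccccc}
&\ell&M&\beta_0&w(v)&(\sigma_1,\dots,\sigma_b)\\\hline
\text{(i)}&L&\lfloor n/L\rfloor&(1,0)&(0,rv)&(\rho/2,A\rho/4,\dots,A\rho/4)\\
\text{(ii)}&\min\{L,\lfloor n/2\rfloor\}&\lfloor n/(2\ell)\rfloor&(1,v)&(-2,2v)&(\rho/2,\dots,\rho/2)
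\end{array}
\]
In both cases $w_h\cdot\beta_0=0$, $\max\{2,L/3\}\le\ell\le L$, and $M\ge\max\{1,n/(4L)\}$.

\paragraph{Products.} In case (ii), set aside $2(b-1)$ fixed \emph{special} pairs of products. In case (i) there are none. Divide the remaining products into two groups of equal size $m$. A leftover product, if any, has zero covariates and is never chosen. Pair the two groups by a uniformly random bijection $\pi$, and let $\Sigma$ be the permutation matrix that exchanges partners.

Let $V$ be the space of vectors that are supported on the two groups and sum to zero on each. It does not depend on $\pi$. It is the orthogonal sum of the spaces $V_\pm=\{x\in V:\Sigma x=\pm x\}$, each of dimension $m-1$. Given $\pi$, draw independently a uniform orthonormal $2M$-frame in $V_-$ and a uniform orthonormal $2Mb$-frame in $V_+$. Split the first into $d\times2$ matrices $F_h$ and the second into $d\times2$ matrices $G_{ht}$, for $h\le M$ and $t\le b$.

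\paragraph{Markets.} Let $z_l=(\cos(2\pi l/\ell),\sin(2\pi l/\ell))'$. If $\ell\ge3$, let $T$ be $\tan(\pi/\ell)$ times the counterclockwise quarter-turn of $\R^2$. If $\ell=2$, let $T=I_2$. Then $T$ is a multiple of an orthogonal matrix, and $\|T\|_{\rm op}\le\min\{\sqrt3,6/\ell\}$. For market $i=(h,l)$ define
\begin{equation}\label{data}
y_i=F_hz_l,\qquad X^{(i)}\beta=F_h\big(\beta_1I_2+(w_h\cdot\beta)T\big)z_l+\sum_{t=1}^b\sigma_t\beta_tG_{ht}z_l .
\end{equation}

In case (ii), assign to each special pair a different one of the linear forms $\chi(\beta)=2\beta_1\pm\sqrt{b-1}\,\beta_t$, $2\le t\le b$. Let $a$ be the unit vector with entries $1/\sqrt2$ and $-1/\sqrt2$ on that pair. Add two markets, with $y_i=a$ and $y_i=-a$, and with $X^{(i)}\beta=\chi(\beta)y_i$. This uses $4(b-1)\le n/2$ markets. Note that $\chi(\beta_0)\in\{1,3\}$.

In both cases, bring the total to $n$ by adding copies of market $(1,1)$ to the first loop. A \emph{block} is a loop or the two markets of a special pair. The vectors $y_i$ and $X^{(i)}\beta$ of different blocks lie in orthogonal subspaces.

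\paragraph{Shocks.} Put $u_i=X^{(i)}\beta_0$. Since $1+\sum_t\sigma_t^2\beta_{0t}^2\le\rho^2$ and $\chi(\beta_0)\le\rho$,
\begin{equation}\label{lip}
\|u_i\|\le\rho,\qquad\|u_i-u_j\|\le\rho\|y_i-y_j\|\qquad\text{for all }i,j.
\end{equation}
Let $m'$ be the total number of pairs. An agent draws a pair $(j,j')$ uniformly. Her shock $\epsilon_{j'}$ is zero, and $\epsilon_j$ is uniform on $[-2\kappa\rho,2\kappa\rho]$. Here $\kappa=\chi(\beta_0)$ for a special pair and $\kappa=1$ otherwise. All her other shocks equal $-3\rho$. At any utility vector $u$ with $\|u\|\le\rho$ she chooses within her pair, so a product $j$ with partner $j'$ has share
\[
\frac1{m'}\Big(\frac12+\frac{u(j)-u(j')}{4\kappa\rho}\Big).
\]
The $V_+$ component of $u_i$ cancels in this expression. Therefore
\[
p^{(i)}=\bar p+\eta y_i,\qquad\eta=1/(2m'\rho),
\]
where $\bar p$ is uniform on the paired products. The law of the shocks is the same in every market. The scale of $\beta_0$ is immaterial, since the shocks can be rescaled with it.

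\subsection{Assumptions and Identified Sets}

The term in $\bar p$ telescopes, so $S_C(\beta)=\eta\sum_{(i,j)\in C}\phi_{ij}(\beta)$, where $\phi_{ij}(\beta)=(X^{ij}\beta)\cdot y_i$. These functions, and hence $\Theta^*$, do not depend on the pairing or the frames. We claim that, for $i$ in loop $h$ and every $j$,
\begin{equation}\label{edge}
\phi_{ij}(\beta)\ge\tfrac12(\beta_1-|w_h\cdot\beta|)\|y_i-y_j\|^2 .
\end{equation}
If $\ell=2$, then $\phi_{ij}=\frac12(\beta_1+w_h\cdot\beta)\|y_i-y_j\|^2$. If $\ell\ge3$ and $j$ is in another block, then $\phi_{ij}=\beta_1$ and $\|y_i-y_j\|^2=2$. If $\ell\ge3$ and $j$ is in the same loop, at an angle $\psi$ ahead of $i$, then $\frac12\|y_i-y_j\|^2=1-\cos\psi$ and
\[
\phi_{ij}(\beta)=\beta_1(1-\cos\psi)+(w_h\cdot\beta)\tan(\pi/\ell)\sin\psi .
\]
For multiples $\psi$ of $2\pi/\ell$ we have $\tan(\pi/\ell)|\sin\psi|\le1-\cos\psi$, with equality at $\psi=2\pi/\ell$. This proves (\ref{edge}). It also shows that, for the cycle $C$ that goes once around loop $h$ in order,
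\begin{equation}\label{around}
S_C(\beta)\text{ is a positive multiple of }\beta_1+w_h\cdot\beta .
\end{equation}
For $i$ in a special block, $\phi_{ij}(\beta)=\frac12\chi(\beta)\|y_i-y_j\|^2$ for every $j$.

Thus $\phi_{ij}(\beta_0)\ge\frac12\|y_i-y_j\|^2$ for all $i,j$. Take $\beta^\circ=\eta\beta_0/\rho$ and put $Y_C=\sum_{(i,j)\in C}\|y_i-y_j\|^2$. Then $S_C(\beta^\circ)\ge\eta^2Y_C/(2\rho)$, while (\ref{lip}) gives $N_C(\beta^\circ)\le\eta^2Y_C$. So Assumption \ref{margin} holds. In particular, $\Theta^*$ is the set of unit vectors that satisfy all the inequalities.

In case (i), every unit vector $\beta$ has $\|\beta_1I_2+(w_h\cdot\beta)T\|_{\rm op}\le2$. Since $A\ge2$,
\[
\|X^{ij}\beta\|^2\le(4+A^2\rho^2/16)\|y_i-y_j\|^2\le A^2(1+\rho^2/4)\|y_i-y_j\|^2=A^2\|X^{ij}\beta_0\|^2 .
\]
So Assumption \ref{design} holds in that case.

\subsection{Reduction to a Gaussian Experiment}

We use the following special case of Theorem 1 of \citet{Jiang}. An upper-left block of fixed size of a Haar orthogonal matrix of order $N$, multiplied by $\sqrt N$, converges in total variation as $N\to\infty$ to a matrix of independent standard normals.

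Fix $R$. Choose a $k\times d$ matrix $O$ with orthonormal rows in $V$, whose row space contains the projections on $V$ of the rows of $R$. For $x\in V$ we have $Rx=RO'Ox$. Define $k\times2$ matrices
\begin{gather*}
f_h=\sqrt{2(m-1)}\,OF_h,\qquad g_{ht}=\sqrt{2(m-1)}\,OG_{ht},\\
x_{ht}=f_h(1_{\{t=1\}}I_2+w_{ht}T)+\sigma_tg_{ht}.
\end{gather*}
By (\ref{data}), the compressed data are a function of $(R,f,x)$. This function does not involve the pairing, $v$ or the $w_h$. In particular, the data of the special markets are the same for every $v$.

\begin{lemma}\label{gauss}
As $d\to\infty$, the entries of $(f,g)$ converge jointly in total variation to independent standard normals, uniformly in $R$.
\end{lemma}

\begin{proof}
Let $D=O\Sigma O'$. Each entry of $D$ is a sum of two terms of the form $\sum_j\xi_j\zeta_{\pi(j)}$, where $\xi,\zeta\in\R^m$ each sum to zero and have norm at most one. Such a term has second moment $\|\xi\|^2\|\zeta\|^2/(m-1)$. Hence $\E\|D\|_F^2\le4k^2/(m-1)$.

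Let $\Pi_\pm$ be the orthogonal projections on $V_\pm$. Then $O\Pi_\pm O'=(I\pm D)/2$. When $\|D\|_F<1$, the rows of $\sqrt2(I\pm D)^{-1/2}O\Pi_\pm$ are therefore orthonormal in $V_\pm$. Stack the $f_h$ side by side, and likewise the $g_{ht}$. Conditionally on such a pairing, $(I-D)^{-1/2}f$ and $(I+D)^{-1/2}g$ are independent. Each is distributed as $\sqrt{m-1}$ times a block of fixed size of a Haar orthogonal matrix of order $m-1$. Now apply the cited theorem, and note that $N(0,I\pm D)\to N(0,I)$ in total variation as $D\to0$.
\end{proof}

Take $d$ so large that the distance in Lemma \ref{gauss} is at most $\delta$. From now on, let $(f,g)$ be exactly standard normal and independent of $R$. Suppose a procedure succeeds with probability at least $1-\delta$ on every dataset of our family. By averaging over the pairing and the frames, it succeeds with probability at least $1-2\delta$ in the Gaussian experiment, at every parameter value. Note that $(1-2\delta)^2\ge3/4$.

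Let $\PP_0$ be the law of $(R,f,x)$, together with any randomization of the estimator, when all $w_h$ vanish. Let $\PP_{h,w}$ be the law when $w_h=w$ and the others vanish. Put
\[
\lambda(w)=\|T\|_{\rm op}^2\sum_tw_t^2/\sigma_t^2 .
\]
Given $f$, changing $w_h$ from $w'$ to $w$ shifts the Gaussian mean of $x$. The shift has squared standardized length $\lambda(w-w')\|f_h\|_F^2$, and $\|f_h\|_F^2$ is chi-squared with $2k$ degrees of freedom. So, if $\lambda(w-w')\le1/4$,
\begin{equation}\label{two}
\E_{h,w'}\Big(\frac{d\PP_{h,w}}{d\PP_{h,w'}}\Big)^2=(1-2\lambda(w-w'))^{-k}\le e^{4k\lambda(w-w')}.
\end{equation}
Under $\PP_0$, the likelihood ratios of different loops are independent with mean one. Applying Cauchy--Schwarz to their average gives, for every event $\mathcal E$ and $\lambda(w)\le1/4$,
\begin{equation}\label{mix}
\Big(\frac1M\sum_h\PP_{h,w}(\mathcal E)\Big)^2\le\PP_0(\mathcal E)\Big(1+\frac{e^{4k\lambda(w)}}M\Big).
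\end{equation}
Below, $c_1,c_2,c_3$ are positive absolute constants.

\subsection{Proof of Part (i)}

Let $\mathcal V\subseteq\mathcal H$ be a maximal set with $|v\cdot v'|\le1/2$ for distinct elements. By Hoeffding's inequality, each element excludes at most a fraction $2e^{-(b-1)/8}$ of $\mathcal H$. So $|\mathcal V|\ge\max\{1,e^{(b-1)/8}/2\}$. For $v\in\mathcal V\cup\{0\}$, let $\Theta_{h,v}$ be the identified set when $w_h=(0,rv)$ and the other parameters vanish.

Take $v\in\mathcal V$ and a different $v'\in\mathcal V\cup\{0\}$. There is a unit vector $\theta$ with $v'\cdot\theta=0$ and $v\cdot\theta\le-\sqrt3/2$. By (\ref{edge}), $(0,\theta)\in\Theta_{h',v'}$ for every $h'$. By (\ref{around}), $\Theta_{h,v}$ lies in the half-space $\beta_1+rv\cdot\beta_{-1}\ge0$. Hence
\[
d_H(\Theta_{h,v},\Theta_{h',v'})\ge\frac{\sqrt3\,r}{2\sqrt{1+r^2}}>\frac r2 .
\]
The events $\mathcal E_v=\{\min_hd_H(\check\Theta,\Theta_{h,v})\le r/4\}$, for $v\in\mathcal V\cup\{0\}$, are therefore disjoint.

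Suppose that $d_H(\check\Theta,\Theta^*)\le r/4$ with probability at least $1-\delta$ on every dataset of the family. Then $\PP_0(\mathcal E_0)\ge1-2\delta$, so some $v\in\mathcal V$ has $\PP_0(\mathcal E_v)\le2\delta/|\mathcal V|$. Also $\PP_{h,w(v)}(\mathcal E_v)\ge1-2\delta$ for all $h$. Here
\[
\lambda:=\lambda(w(v))=\frac{64\gamma^2r^2\|T\|_{\rm op}^2}{A^2}\le\min\Big\{\frac14,\ \frac{2304\gamma^2r^2}{A^2L^2}\Big\}.
\]
Inequality (\ref{mix}) gives $e^{4k\lambda}/M\ge3|\mathcal V|/(8\delta)-1\ge|\mathcal V|/(4\delta)$. The lower bounds on $M$ and $|\mathcal V|$, together with $\delta\le1/16$, now give
\[
4k\lambda\ge\log M+\log|\mathcal V|+\log\frac1{4\delta}\ge c_1q .
\]
This is false for $r=\min\{1/2,\ c_2(AL/\gamma)\sqrt{q/k}\}$ when $c_2$ is small enough. Part (i) follows. \qed

\subsection{Proof of Part (ii)}

Let $\beta\in\Theta^*$, for a dataset with $w_h=w(v)$. The two-cycles of the special blocks give $|\beta_t|\le2\beta_1/\sqrt{b-1}$ for $t\ge2$. Since $\|\beta\|=1$, this forces $\beta_1\ge1/\sqrt5$. By (\ref{around}), $v\cdot\beta_{-1}\ge\beta_1/2>1/5$. So $\dist(\check\beta,\Theta^*)\le1/10$ implies the event
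\[
\mathcal E_v=\{v\cdot\check\beta_{-1}\ge1/10\}.
\]
Suppose that this accuracy is attained with probability at least $1-\delta$ on every such dataset. Then $\PP_{h,w(v)}(\mathcal E_v)\ge1-2\delta$ for all $h$ and all $v\in\mathcal H$. Now $\lambda:=\lambda(w(v))=128\gamma^2\|T\|_{\rm op}^2\le1/8$.

By symmetry and Hoeffding's inequality, any fixed unit vector $\check\beta$ satisfies $\mathcal E_v$ for at most a fraction $\zeta=\min\{1/2,e^{-(b-1)/200}\}$ of the $v\in\mathcal H$. Thus $\PP_0(\mathcal E_v)\le\zeta$ for some $v$, and (\ref{mix}) gives
\[
e^{4k\lambda}\ge M\Big(\frac3{4\zeta}-1\Big)\ge\frac M{4\zeta}.
\]
Next, $\mathcal E_v$ and $\mathcal E_{-v}$ are disjoint, so $\PP_{1,w(-v)}(\mathcal E_v)\le2\delta$. Since $\lambda(w(v)-w(-v))=2\lambda\le1/4$, Cauchy--Schwarz and (\ref{two}) give $3/4\le2\delta e^{8k\lambda}$. Combining the two bounds,
\[
12k\lambda\ge\log M+\log\frac1\zeta+\log\frac3{32\delta}\ge c_3q .
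\]
Finally, $\|T\|_{\rm op}\le18/L$, so $\lambda\le128\cdot18^2\gamma^2/L^2$. This contradicts $k\le cL^2q/\gamma^2$ when $c$ is small enough. \qed

\section{Additional Convergence Result}\label{appC}

Chiong and Shum treat $s=\sqrt d$ with $d=O(k^2)$, under a fourth-moment condition on the covariates. Under our two assumptions, a condition of the same kind gives the rate $k^{-1/2}$ however fast $d$ grows. No bound on $\nu$ is needed for the shares.

\begin{proposition}
Fix $n,b,L,\gamma,A$ and $\kappa$. Consider datasets indexed by $k$, with arbitrary $d=d(k)$, that satisfy Assumptions \ref{margin} and \ref{design}. Suppose that $d\sum_lx_l^4\le\kappa\|x\|^4$ for every $x$ of the form $X^{ij}\beta$. If $1\le s\le\sqrt d$, then $d_H(\tilde\Theta_k,\Theta^*)=O_p(k^{-1/2})$.
\end{proposition}

\begin{proof}
A unit vector $x$ of that form has $s\|x\|_\infty^2\le\sqrt\kappa$. For any unit vector $y$, direct expansion gives
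\[
\E(x'\Delta y)^2=\frac1k\Big(1+(x\cdot y)^2+(s-3)\sum_lx_l^2y_l^2\Big)\le\frac{2+\sqrt\kappa}k .
\]
Summing over an orthonormal basis of the column space of $X^{vc}$ shows that the variables in the proof of Theorem \ref{unif} satisfy $\E Z(a,v,c)^2\le b(2+\sqrt\kappa)/k$. There are only $n^3$ of them. Lemma \ref{cyc}, with exponent $10$, then gives (\ref{Sb}) with a random $\alpha=O_p(k^{-1/2})$. The proof of Theorem \ref{haus} uses no other property of $R$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Arriaga and Vempala(2006)]{AV}
Arriaga, R. and Vempala, S. (2006). An algorithmic theory of learning: Robust concepts and random projection. \emph{Machine Learning}, 63:161--182.

\bibitem[Chernozhukov et~al.(2007)]{CHT}
Chernozhukov, V., Hong, H., and Tamer, E. (2007). Estimation and confidence regions for parameter sets in econometric models. \emph{Econometrica}, 75:1243--1284.

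\bibitem[Chiong and Shum(2016)]{CS}
Chiong, K.~X. and Shum, M. (2016). Random projection estimation of discrete-choice models with large choice sets. arXiv:1604.06036. Published in \emph{Management Science}, 65:256--271, 2019. Comparisons in the text refer to the arXiv version.

\bibitem[Cohen et~al.(2016)]{CNW}
Cohen, M.~B., Nelson, J., and Woodruff, D.~P. (2016). Optimal approximate matrix product in terms of stable rank. In \emph{ICALP}. arXiv:1507.02268.

\bibitem[Friz and Seeger(2021)]{FS}
Friz, P. and Seeger, B. (2021). Besov rough path analysis. arXiv:2105.05978.

\bibitem[Garsia et~al.(1970)]{GRR}
Garsia, A., Rodemich, E., and Rumsey, H. (1970). A real variable lemma and the continuity of paths of some Gaussian processes. \emph{Indiana University Mathematics Journal}, 20:565--578.

\bibitem[Ingster and Suslina(2003)]{IS}
Ingster, Y. and Suslina, I. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

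\bibitem[Jain(2026)]{Jain}
Jain, V. (2026). The sharp dimension bound in the Johnson--Lindenstrauss lemma. arXiv:2608.13782.

\bibitem[Jiang(2006)]{Jiang}
Jiang, T. (2006). How many entries of a typical orthogonal matrix can be approximated by independent normals? \emph{Annals of Probability}, 34:1497--1529.

\bibitem[Larsen and Nelson(2017)]{LN}
Larsen, K.~G. and Nelson, J. (2017). Optimality of the Johnson--Lindenstrauss lemma. In \emph{FOCS}.

\bibitem[Li et~al.(2006)]{LHC}
Li, P., Hastie, T., and Church, K. (2006). Very sparse random projections. In \emph{KDD}, pages 287--296.

\bibitem[Li et~al.(2014)]{LNW}
Li, Y., Nguyen, H.~L., and Woodruff, D.~P. (2014). On sketching matrix norms and the top singular vector. In \emph{SODA}.

\bibitem[Luo and Sturm(2000)]{LS}
Luo, Z.-Q. and Sturm, J.~F. (2000). Error bounds for quadratic systems. In \emph{High Performance Optimization}, pages 383--404. Kluwer.

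\bibitem[Pilanci and Wainwright(2016)]{PW}
Pilanci, M. and Wainwright, M.~J. (2016). Iterative Hessian sketch: Fast and accurate solution approximation for constrained least-squares. \emph{Journal of Machine Learning Research}, 17. arXiv:1411.0347.

\bibitem[Robinson(1975)]{Robinson}
Robinson, S.~M. (1975). An application of error bounds for convex programming in a linear space. \emph{SIAM Journal on Control}, 13:271--273.

\bibitem[Sarl\'os(2006)]{Sarlos}
Sarl\'os, T. (2006). Improved approximation algorithms for large matrices via random projections. In \emph{FOCS}.

\bibitem[Shi et~al.(2018)]{SSS}
Shi, X., Shum, M., and Song, W. (2018). Estimating semi-parametric panel multinomial choice models using cyclic monotonicity. \emph{Econometrica}, 86:737--761.

\bibitem[Vu et~al.(2018)]{VPL}
Vu, K., Poirion, P.-L., and Liberti, L. (2018). Random projections for linear programming. \emph{Mathematics of Operations Research}, 43:1051--1071.

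\bibitem[Young(1936)]{Young}
Young, L.~C. (1936). An inequality of the H\"older type, connected with Stieltjes integration. \emph{Acta Mathematica}, 67:251--282.

\end{thebibliography}
\end{document}
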